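# A short convergence proof for the viscosity method for hierarchical variational inequalities and variational inclusions on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filali, Dilshad, Akram, Babu and Ahmad proposed a viscosity method with a $\phi$-contraction on finite dimensional Hadamard manifolds. It solves a variational inequality over the common solutions of a variational inclusion and a nonexpansive fixed point problem. This article gives a short proof of their convergence theorem. A midpoint argument identifies the common solution set with the fixed point set of one nonexpansive mapping, and a single estimate, used three times, then gives convergence. As in the original theorem, the set-valued field is monotone, the iteration is well defined, a common solution exists, and the weights tend to zero, have divergent sum and have bounded variation. The forward step only needs to be nonexpansive for one step size larger than the one used. The original hypothesis on the generated sequence is not needed.

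**MSC:** 47H09; 47J22; 47J25; 49J40

**Keywords:** Viscosity method; Hierarchical variational inequality; Variational inclusion; Nonexpansive mapping; $\phi$-contraction; Hadamard manifold

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a Hilbert space. For a single-valued operator $M$ and a set-valued operator $F$, the variational inclusion problem is

$$\text{Find } x\in K \text{ such that } 0\in M(x)+F(x). \tag{1}$$

When $M=0$ and $F$ is maximal monotone, this is the setting of the proximal point method [12]. Takahashi et al. [15] added a nonexpansive mapping $T:K\to K$ and considered the problem

$$\text{Find } x\in S:=\operatorname{Fix}(T)\cap(M+F)^{-1}(0). \tag{2}$$

Al-Homidan et al. [1] carried (2) over to Hadamard manifolds, where $M$ and $F$ are vector fields.

The viscosity method of Moudafi [11] and Xu [19] uses a contraction $f$ to select one fixed point of a nonexpansive mapping. For constant $f$ it is Halpern's iteration, whose convergence was proved by Wittmann [17] in Hilbert spaces and by Li et al. [9] on Hadamard manifolds. Suzuki [14] deduced the convergence of viscosity methods from that of Halpern's iteration, and Kohlenbach and Pinto [8] extended his reduction to geodesic spaces. Al-Homidan et al. [2] studied viscosity methods with $\phi$-contractions on Hadamard manifolds.

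Filali et al. [7] joined these two lines of work in the following hierarchical variational inequality problem (HVIP), where $f$ is a $\phi$-contraction:

$$\text{Find } w\in S \text{ such that } \big\langle \exp_w^{-1}f(w),\exp_w^{-1}z\big\rangle\le 0,\quad\forall z\in S. \tag{3}$$

Their main result [7, Theorem 2] states that Algorithm 1 below converges to the solution of (3), under the hypotheses recalled in Sect. 4. Their argument, the only one we know for this theorem, has six steps. It follows two coupled sequences, treats the two constraints in (2) separately, and ends with three Euclidean comparison triangles.

Our purpose is to give a simpler proof. It rests on three observations.

- The set $S$ is exactly the fixed point set of the composition of the forward step, the resolvent and $T$. So only one sequence and one constraint have to be followed.
- On a convex set, a $\phi$-contraction is a strict contraction up to an arbitrarily small additive error. So every recursion in the proof is linear.
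- One step of the algorithm moves the solution $w$ along the geodesic towards $f(w)$. So the final estimate is one application of the cosine inequality at $w$.

We use no convergence theorem for Halpern or viscosity iterations, no auxiliary iteration, and no result of [7]. Remark 1 records what is borrowed from earlier work.

Section 2 collects standard facts and three short lemmas. Section 3 proves the convergence theorem. Section 4 recovers [7, Theorem 2] and discusses its hypotheses.

## 2 Preliminaries

Throughout, $\mathbb M$ is a finite dimensional Hadamard manifold with metric $\langle\cdot,\cdot\rangle$ and distance $d$, and $K\subseteq\mathbb M$ is nonempty, closed and convex. Closed bounded sets are compact, each $\exp_x:T_x\mathbb M\to\mathbb M$ is a diffeomorphism, and two points are joined by a unique geodesic [13]. We write

$$(1-s)x\oplus sy=\exp_x\big(s\exp_x^{-1}y\big),\qquad m(x,y)=\tfrac12x\oplus\tfrac12y .$$

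The midpoint $m(x,y)=m(y,x)$ is the only point within distance $d(x,y)/2$ of both $x$ and $y$. Since $\exp_x$ is injective, midpoints obey the cancellation law

$$m(x,y)=m(x,z)\ \Longrightarrow\ y=z. \tag{4}$$

The fixed point set of a nonexpansive self-mapping of $K$ is closed. By the characterization of midpoints, it contains the midpoint of any two of its points, so it is convex.

**Proposition 1** ([13]) *For any two geodesics $\gamma_1,\gamma_2$, the function $s\mapsto d(\gamma_1(s),\gamma_2(s))$ is convex. Moreover, for all $w,x,y\in\mathbb M$,*

$$d^2(w,x)+d^2(w,y)-2\big\langle\exp_w^{-1}x,\exp_w^{-1}y\big\rangle\le d^2(x,y). \tag{5}$$

**Proposition 2** ([6, Proposition II.2.4], [16]) *The nearest point projection $P_C$ onto a nonempty closed convex set $C\subseteq\mathbb M$ is single-valued and nonexpansive. A point $w\in C$ equals $P_C(q)$ if and only if $\langle\exp_w^{-1}q,\exp_w^{-1}z\rangle\le0$ for all $z\in C$.*

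**Definition 1** A set-valued vector field $F$ with domain $D(F)$ is *monotone* if

$$\big\langle \xi,\exp_y^{-1}p\big\rangle+\big\langle\zeta,\exp_p^{-1}y\big\rangle\le0\quad\text{whenever }\xi\in F(y),\ \zeta\in F(p).$$

Its *resolvent* of order $\lambda>0$ is $J_\lambda^F(b)=\{y\in D(F): b\in\exp_y(\lambda F(y))\}$.

**Lemma 1** ([10]) *If $F$ is monotone, $y\in J^F_\lambda(b)$ and $p\in J^F_\lambda(a)$, then*

$$d(y,p)\le d\big(m(y,b),m(p,a)\big)\le d(b,a). \tag{6}$$

*In particular, $J_\lambda^F$ is single-valued and nonexpansive on its domain.*

*Proof* Write $b=\exp_y(\lambda\xi)$ and $a=\exp_p(\lambda\zeta)$ with $\xi\in F(y)$ and $\zeta\in F(p)$. The function $g(s)=d^2(\exp_y s\xi,\exp_p s\zeta)$ is convex. By the first variation formula, $g'(0)=-2\langle\xi,\exp_y^{-1}p\rangle-2\langle\zeta,\exp_p^{-1}y\rangle\ge0$. Hence $g(0)\le g(\lambda/2)\le g(\lambda)$. □

**Definition 2** Let $\phi:[0,\infty)\to[0,\infty)$ be continuous with $\phi(s)<s$ for $s>0$. A mapping $f$ is a *$\phi$-contraction* if $d(f(x),f(y))\le\phi(d(x,y))$ for all $x,y$ in its domain. Such a mapping is nonexpansive.

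**Proposition 3** ([5]) *A $\phi$-contraction of a nonempty complete metric space into itself has exactly one fixed point.*

**Lemma 2** *Let $f:K\to K$ be a $\phi$-contraction, let $\varepsilon>0$, and put $c=1-\phi(\varepsilon)/\varepsilon\in(0,1]$. Then*

$$d(f(x),f(y))\le(1-c)\,d(x,y)+c\varepsilon,\quad\forall x,y\in K.$$

*Proof* Cut the geodesic from $x$ to $y$ into $k\ge0$ pieces of length $\varepsilon$ and one piece of length $r\in[0,\varepsilon)$. The triangle inequality gives $d(f(x),f(y))\le k\phi(\varepsilon)+r=(1-c)d(x,y)+cr$. □

**Lemma 3** (cf. [18]) *Let $t_n\in[0,1]$ and $e_n\ge0$ satisfy $\sum t_n=\infty$ and $\sum e_n<\infty$. If real numbers $a_n$ and $b$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb+e_n$ for all large $n$, then $\limsup a_n\le b$.*

*Proof* For large $k$ and $n\ge k$, induction gives $a_{n+1}-b\le|a_k-b|\prod_{i=k}^n(1-t_i)+\sum_{i=k}^n e_i$. Let $n\to\infty$, so that the product tends to $0$, and then let $k\to\infty$. □

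## 3 Main results

Let $M:K\to T\mathbb M$ be a vector field, and let $F$ be a monotone set-valued vector field with $D(F)\subseteq K$. Let $f,T:K\to K$, and define $S$ by (2). The forward step of size $t\ge0$ is

$$A_t(x)=\exp_x(-tM(x)),\quad x\in K.$$

**Algorithm 1** ([7]) Given any $u_0\in K$, a step size $\lambda>0$ and weights $\alpha_n\in(0,1)$, set

$$v_n=J_\lambda^F\big(A_\lambda(u_n)\big),\qquad u_{n+1}=\alpha_nf(u_n)\oplus(1-\alpha_n)T(v_n).$$

As in [7], the algorithm is taken to be defined for every starting point. That is, $A_\lambda(K)$ lies in the domain of $J_\lambda^F$. The conditions on the weights are

- (A₁) $\alpha_n\to0$;
- (A₂) $\sum\alpha_n=\infty$;
- (A₃) $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

The hypothesis on $M$ in [7] implies that $A_t$ is nonexpansive for every $t>0$. We need only the following.

**Assumption 1** The mapping $A_\mu:K\to\mathbb M$ is nonexpansive for some $\mu>\lambda$.

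**Proposition 4** *Suppose that Assumption 1 holds, $T$ is nonexpansive and $S\ne\emptyset$. Then $R=T\circ J_\lambda^F\circ A_\lambda:K\to K$ is nonexpansive and $\operatorname{Fix}(R)=S$.*

*Proof* For $x,p\in K$, the function $h(t)=d(A_t(x),A_t(p))$ is convex and $h(\mu)\le h(0)$. Thus $h\le h(0)$ on $[0,\mu]$. So $A_\lambda$ is nonexpansive, and by Lemma 1 so is $R$. Since $\exp_x$ is injective,

$$J^F_\lambda(A_\lambda(x))=x\iff -M(x)\in F(x). \tag{7}$$

Hence $S\subseteq\operatorname{Fix}(R)$.

Conversely, let $x\in\operatorname{Fix}(R)$ and choose $p\in S$. Put $a=A_\lambda(p)$, $b=A_\lambda(x)$ and $y=J_\lambda^F(b)$, so that $J_\lambda^F(a)=p$ and $T(y)=x$. By (7), it suffices to show that $y=x$. We have

$$\rho:=d(x,p)=d(T(y),T(p))\le d(y,p)\le d(b,a)\le d(x,p),$$

so all these distances equal $\rho$. It follows that

$$d\big(m(z,b),m(p,a)\big)=\rho\quad\text{for both } z=x \text{ and } z=y. \tag{8}$$

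For $z=y$, this comes from (6). For $z=x$, the convex function $h$ attains its maximum over $[0,\mu]$ at the interior point $\lambda$. It is therefore constant there, and $h(\lambda/2)=\rho$ is (8).

For both choices of $z$, convexity of the distance gives

$$d\big(m(p,a),m(p,b)\big)\le\tfrac12d(a,b)=\tfrac\rho2,\qquad d\big(m(p,b),m(z,b)\big)\le\tfrac12d(p,z)=\tfrac\rho2 .$$

By (8), the point $m(p,b)$ is thus the midpoint of $m(p,a)$ and $m(z,b)$, for $z=x$ as well as for $z=y$. Applying (4) twice, we get $m(x,b)=m(y,b)$ and then $x=y$. □

**Theorem 1** *Let $K$ be a nonempty closed convex subset of a finite dimensional Hadamard manifold. Let $T:K\to K$ be nonexpansive and $f:K\to K$ a $\phi$-contraction. Let $M$ satisfy Assumption 1, and let $F$ be monotone, with $D(F)\subseteq K$ and with $J^F_\lambda$ defined on $A_\lambda(K)$. Suppose that $S\neq\emptyset$ and that (A₁)–(A₃) hold. Then HVIP (3) has a unique solution $w$, which is the fixed point of $P_Sf$. For every $u_0\in K$, the sequence $\{u_n\}$ of Algorithm 1 converges to $w$.*

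*Proof* By Proposition 4, $S=\operatorname{Fix}(R)$ is closed and convex. By Proposition 2, $P_Sf:S\to S$ is a $\phi$-contraction whose fixed points are the solutions of (3). By Proposition 3, there is exactly one such point $w$. Put

$$\xi=\exp_w^{-1}f(w),\qquad r_n=d(u_n,w),\qquad W_n(x)=\alpha_nf(x)\oplus(1-\alpha_n)R(x).$$

Then $u_{n+1}=W_n(u_n)$. Since $R(w)=w$, we also have $W_n(w)=\exp_w(\alpha_n\xi)$.

Let $\varepsilon>0$ be arbitrary, take $c$ from Lemma 2, and put $t_n=c\alpha_n$. Then $\sum t_n=\infty$ by (A₂). Convexity of the distance, Lemma 2 and nonexpansiveness of $R$ give, for all $x,y\in K$,

$$
\begin{aligned}
d(W_n(x),W_n(y))&\le\alpha_nd(f(x),f(y))+(1-\alpha_n)d(R(x),R(y))\\
&\le(1-t_n)\,d(x,y)+t_n\varepsilon .
\end{aligned}\tag{9}
$$

We apply (9) three times.

*Step 1. The sequence $\{u_n\}$ is bounded.* By (9),

$$r_{n+1}\le d(W_n(u_n),W_n(w))+\alpha_n\|\xi\|\le(1-t_n)r_n+t_n\big(\varepsilon+\|\xi\|/c\big).$$

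So $\{r_n\}$ is bounded by Lemma 3. As $f$ and $R$ are nonexpansive, $L=\sup_nd(f(u_n),R(u_n))$ is finite.

*Step 2. Every cluster point of $\{u_n\}$ lies in $S$.* The points $W_n(u_{n-1})$ and $u_n=W_{n-1}(u_{n-1})$ lie on the geodesic from $f(u_{n-1})$ to $R(u_{n-1})$, at most $L|\alpha_n-\alpha_{n-1}|$ apart. So (9) gives

$$d(u_{n+1},u_n)\le(1-t_n)\,d(u_n,u_{n-1})+t_n\varepsilon+L|\alpha_n-\alpha_{n-1}|.$$

By (A₃) and Lemma 3, $\limsup d(u_{n+1},u_n)\le\varepsilon$. This holds for every $\varepsilon>0$, so by (A₁),

$$d(u_n,R(u_n))\le d(u_n,u_{n+1})+L\alpha_n\to0.$$

Hence every cluster point belongs to $\operatorname{Fix}(R)=S$.

*Step 3. The sequence $\{u_n\}$ converges to $w$.* Put $\beta_n=\langle\xi,\exp_w^{-1}u_{n+1}\rangle$. By Step 1 and compactness, $\limsup\beta_n=\langle\xi,\exp_w^{-1}z\rangle$ for some cluster point $z$ of $\{u_n\}$. Step 2 and (3) then give $\limsup\beta_n\le0$.

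Apply (5) with $x=W_n(w)$ and $y=u_{n+1}$, and then use (9) and convexity of the square:

$$r_{n+1}^2\le d^2(W_n(u_n),W_n(w))+2\alpha_n\beta_n\le(1-t_n)r_n^2+t_n\big(\varepsilon^2+2\beta_n/c\big).$$

The last bracket is at most $2\varepsilon^2$ for large $n$. By Lemma 3, $\limsup r_n^2\le2\varepsilon^2$. Since $\varepsilon$ was arbitrary, $u_n\to w$. □

**Remark 1** The order of the three steps is the classical one of [17, 19]. The use of (5) in Step 3 is the Riemannian form of the familiar inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. Subdividing a segment to improve a contractive condition goes back at least to Boyd and Wong [5]. Lemma 2 is an additive variant of [14, Proposition 2] and [8, Lemma 2.2].

The chain of equal distances in Proposition 4 is the usual way to find the fixed points of a composition; see [3, Proposition 2.6] and [4, Lemma 2]. Those results concern factors with a common fixed point, which $A_\lambda$ and $J_\lambda^F$ need not have. The midpoint argument fills this gap. It is an elementary instance of the rigidity of parallel geodesics in nonpositive curvature [6, Chap. II.2].

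## 4 Consequences

Theorem 2 of [7] has the same hypotheses on $K$, $T$, $f$, $F$, $S$ and $\{\alpha_n\}$ as Theorem 1. In place of Assumption 1, it requires $M$ to be continuous and to satisfy

$$d(A_t(x),A_t(y))\le(1-\eta)\,d(x,y),\quad\forall x,y\in K, \tag{10}$$

for every $t>0$, with $\eta\in[0,1)$. It also requires the generated sequence to satisfy

$$0<\sup\Big\{\frac{\phi(d(u_n,p))}{d(u_n,p)}:u_n\ne p\Big\}<1,\quad\forall p\in S. \tag{11}$$

**Corollary 1** *Theorem 2 of [7] holds. It remains true without (11) and without the continuity hypothesis on $M$, and $\eta$ may depend on $t$.*

*Proof* Inequality (10) with $t=2\lambda$ gives Assumption 1, so Theorem 1 applies. □

The example in [7, Sect. 6] verifies (10) only for a bounded range of step sizes, with $\eta>0$. This form of the hypothesis is covered as well.

**Corollary 2** *Theorem 1 remains true if Assumption 1 is replaced by (10) for the single value $t=\lambda$ and some $\eta>0$.*

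*Proof* Now $R$ is a strict contraction, and $\emptyset\ne S\subseteq\operatorname{Fix}(R)$ by (7). So $S=\operatorname{Fix}(R)$ is a single point, and the conclusion of Proposition 4 holds. The proof of Theorem 1 uses Assumption 1 only through that conclusion. □

**Example 1** One cannot allow $\mu=\lambda$ in Assumption 1. Take $K=\mathbb M=\mathbb R$, $M(x)=2x$, $F(x)=\{0\}$, $T(x)=-x$, $f\equiv1$ and $\lambda=1$. Then $A_1(x)=-x$ is nonexpansive and $S=\{0\}$. However, $R$ is the identity, and $u_0=1$ gives $u_n=1$ for all $n$.

**Remark 2** The proof of Corollary 2 shows that $S$ can have more than one point only when $\eta=0$, so this is the essential case of Corollary 1. Steps 2 and 3 in [7] need the products $\prod_i(1-\eta(1-\alpha_i))$ to vanish, which requires $\eta>0$. Step 6 there takes $\prod_j(1+\alpha_j)$ to vanish, whereas it diverges under (A₂). The proof in Sect. 3 depends on neither claim, so it also repairs these points.

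## 5 Conclusions

We have proved the convergence theorem of Filali et al. at full strength, including the case $\eta=0$. The proof consists of a midpoint argument showing that $S=\operatorname{Fix}(R)$, followed by three applications of the estimate (9). It also shows that condition (11) is unnecessary, and that the forward step need only be nonexpansive for one step size $\mu>\lambda$.

## References

1. Al-Homidan, S., Ansari, Q.H., Babu, F.: Halpern- and Mann-type algorithms for fixed points and inclusion problems on Hadamard manifolds. Numer. Funct. Anal. Optim. **40**(6), 621–653 (2019)
2. Al-Homidan, S., Ansari, Q.H., Babu, F., Yao, J.C.: Viscosity method with a $\phi$-contraction mapping for hierarchical variational inequalities on Hadamard manifolds. Fixed Point Theory **21**(2), 561–584 (2020)
3. Ariza-Ruiz, D., López-Acedo, G., Nicolae, A.: The asymptotic behavior of the composition of firmly nonexpansive mappings. arXiv:1411.6779 (2014)
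4. Bërdëllima, A.: On a notion of averaged operators in CAT(0) spaces. arXiv:2010.05726 (2020)
5. Boyd, D.W., Wong, J.S.W.: On nonlinear contractions. Proc. Am. Math. Soc. **20**, 458–464 (1969)
6. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
7. Filali, D., Dilshad, M., Akram, M., Babu, F., Ahmad, I.: Viscosity method for hierarchical variational inequalities and variational inclusions on Hadamard manifolds. J. Inequal. Appl. **2021**, 66 (2021)
8. Kohlenbach, U., Pinto, P.: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981 (2021)
9. Li, C., López, G., Martín-Márquez, V.: Iterative algorithms for nonexpansive mappings on Hadamard manifolds. Taiwan. J. Math. **14**(2), 541–559 (2010)
10. Li, C., López, G., Martín-Márquez, V., Wang, J.H.: Resolvents of set-valued monotone vector fields in Hadamard manifolds. Set-Valued Var. Anal. **19**(3), 361–383 (2011)
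11. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
12. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**(5), 877–898 (1976)
13. Sakai, T.: Riemannian Geometry. Am. Math. Soc., Providence (1996)
14. Suzuki, T.: Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**, 342–352 (2007)
15. Takahashi, S., Takahashi, W., Toyoda, M.: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. J. Optim. Theory Appl. **147**(1), 27–41 (2010)
16. Walter, R.: On the metric projection onto convex sets in Riemannian spaces. Arch. Math. **25**, 91–98 (1974)
17. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
18. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
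19. Xu, H.K.: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279–291 (2004)
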